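# Two-Sided Performance and Stability Bounds for Heterogeneous Power Grids with Correlated Stochastic Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random variation of inertia enters the linearized swing equation as multiplicative noise. Guo and Summers gave a closed-form $\mathcal H_2$ norm for this Itô model when all buses are identical. Their formula is stated for independent inertia noises, but it describes one noise common to all buses. We treat grounded grids of $N$ buses with arbitrary positive inertia and damping and with spatially correlated inertia noise. We prove a closed-form upper bound on the $\mathcal H_2$ norm for every correlation pattern, and a lower bound of the same form for nonnegative correlations. They give a sufficient and a necessary condition for mean-square stability. In a homogeneous grid, replacing common noise by independent noises raises the critical variance by a factor of at most $2^{\sqrt{\log_2N}}$, and for every $N$ some grid attains one ninth of this factor. In every grid, the set of tolerable noise covariances is convex, and increasing any entry of the covariance cannot improve the stability margin. For a uniform damping-to-inertia ratio and independent power disturbances, we also find the exact norm when the relative inertia noise is a sum of common and independent parts.

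## I. Introduction

The inertia of a grid with many inverter-interfaced sources depends on the weather and on dispatch. It differs from area to area and changes over time. Neighboring areas share some of the causes of these changes, so their inertia variations are neither identical nor independent. A performance analysis should therefore allow both unequal machines and correlated fluctuations.

For constant inertia, the $\mathcal H_2$ norm of the swing equation is well understood. It is known in closed form for uniform parameters [2], [3], for a uniform disturbance-to-damping ratio [4], and for a uniform damping-to-inertia ratio [5]. Bounds for heterogeneous grids appear in [6], [7].

For general linear systems with multiplicative noise, mean-square stability is characterized by a generalized Lyapunov equation [8], or by the spectral radius of a loop gain operator [9]–[11]. These tests cover correlated noise, and the spectral radius is monotone in the semidefinite order of the covariance [11]. However, two distinct covariances with equal variances are never comparable in that order, and the tests leave the role of the network implicit. The effect of correlation on moment growth was examined for a discrete-time model in [12].

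The closest work is that of Guo and Summers [1], who modeled inertia as multiplicative noise and derived a closed-form norm and stability threshold. Their theorem requires equal inertia, damping and noise variance at all buses. Its proof also requires perfectly correlated noise (Remark 1). We know of no earlier closed-form, two-sided estimate without these restrictions.

This paper contributes the following results for the grounded, linearized Itô model.

- We bound the $\mathcal H_2$ norm of a heterogeneous grid on both sides by expressions of the form found in [1] (Theorem 1). The upper bound allows any correlation, and the lower bound allows any nonnegative correlation.
- The lower bound contains the factor $2^{-\sqrt{\log_2N}}$. We prove that this dependence on the number of buses is optimal up to an absolute constant (Theorem 2).
- We show that the loop gain is convex and entrywise monotone in the noise covariance. For given variances, full correlation is thus the worst case for stability in every grid (Theorem 3).
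- For a uniform damping-to-inertia ratio, independent power disturbances and common-plus-independent inertia noise, we give an exact formula that contains the one in [1] (Theorem 4).

Section II sets up the model, and Section III states the results. Section IV gives examples, and Section V concludes. The theorems are proved in the Appendix.

## II. Problem formulation

### A. System modelling

Take a connected, Kron-reduced network with buses $0,1,\dots,N$ and positive line susceptances. Bus $0$ is grounded. Let $L_B\succ0$ and $L_G\succeq0$ be the susceptance and conductance Laplacians with row and column $0$ deleted. The nominal inertia and damping matrices are $M=\operatorname{diag}(m_i)\succ0$ and $D=\operatorname{diag}(\beta_i)\succ0$. Without disturbances, the angle deviations obey
$$M\ddot\theta+D\dot\theta+L_B\theta=0.$$
We call the grid *homogeneous* if $M=mI$ and $D=\beta I$.

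### B. Frequency dynamics with correlated inertia noise

As in [1], the inverse inertia is perturbed by white noise. This gives the Itô system $\Sigma$:
$$
\begin{aligned}
d\theta&=\omega\,dt,\\
d\omega&=-\big(M^{-1}dt+\operatorname{diag}(d\delta)\big)(L_B\theta+D\omega)+M^{-1}dW.
\end{aligned}\tag{1}
$$
Here $\delta$ and $W$ are mutually independent vector Wiener processes, with covariances $C_\delta\succeq0$ and $C_W\succ0$ per unit time. The relative perturbations $m_i\delta_i$ have covariance
$$S=MC_\delta M.$$
The inertia noise is *independent* if $S$ is diagonal, and *common* if $S=s\mathbf 1\mathbf 1^\top$.

The output is $(J^{1/2}\theta,K^{1/2}\omega)$ with $J,K\succeq0$. The standard choices [1], [3] are:

1. *Phase cohesiveness:* $J=L_G$, $K=0$.
2. *Frequency:* $J=0$, $K=I$.
3. *Phase cohesiveness and frequency:* $J=L_G$, $K=\mu^2I$.

## III. Coherency performance metric

### A. System reduction

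We use the state $x=(M^{1/2}\theta,M^{1/2}\omega)$. Let $L,U_0,\bar J,\bar K$ be obtained from $L_B,C_W,J,K$ by multiplying on both sides by $M^{-1/2}$, and put $\Gamma=M^{-1}D$. Let $\lambda_k>0$ and $v_k$ be the eigenvalues and orthonormal eigenvectors of $L$. By Itô's formula, $X(t)=\mathbb E[xx^\top]$ satisfies
$$\dot X=AX+XA^\top+B\big[U_0+S\circ(EXE^\top)\big]B^\top,\tag{2}$$
where $\circ$ is the entrywise product and
$$A=\begin{bmatrix}0&I\\-L&-\Gamma\end{bmatrix},\qquad B=\begin{bmatrix}0\\I\end{bmatrix},\qquad E=\begin{bmatrix}L&\Gamma\end{bmatrix}.$$

The matrix $A$ is Hurwitz. For each symmetric $N\times N$ matrix $U$ there is therefore a unique solution of
$$AX+XA^\top+BUB^\top=0,\qquad X=\begin{bmatrix}X_1&X_0\\X_0^\top&X_2\end{bmatrix}.\tag{3}$$
Define $\Phi(U)=EXE^\top$ and $\mathcal S(Y)=S\circ Y$. Both maps preserve positive semidefiniteness. The *loop gain* $\rho(S)$ is the spectral radius of $\mathcal S\Phi$, the operator studied in [9], [10].

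We give symmetric matrices the inner product $\langle U,Y\rangle=\operatorname{Tr}(UY)$. Inequalities between self-adjoint operators on this space refer to their quadratic forms.

### B. Performance metric and stability conditions

**Definition 1: [Mean-square stability and $\mathcal H_2$ norm].** System (1) is mean-square stable if $\mathbb E|x(t)|^2$ is bounded in $t$ for every initial state. In that case
$$\|\Sigma\|_{\mathcal H_2}^2=\lim_{t\to\infty}\mathbb E[\theta^\top J\theta+\omega^\top K\omega].$$
Otherwise we set $\|\Sigma\|_{\mathcal H_2}=\infty$.

We use the following standard criterion; see [8] and [10, Theorem 2 and Section V]. Since $A$ is Hurwitz and $U_0\succ0$, system (1) is mean-square stable if and only if $\rho(S)<1$. In that case $X(t)$ converges to the solution of (3) with
$$U=U_0+\mathcal S\Phi(U)=\sum_{n\ge0}(\mathcal S\Phi)^n(U_0),\tag{4}$$
and $\|\Sigma\|_{\mathcal H_2}^2=\operatorname{Tr}(\bar JX_1)+\operatorname{Tr}(\bar KX_2)$.

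**Remark 1: [The formula of Guo and Summers].** For a homogeneous grid with $C_W=I$ and all inertia noise variances equal to $\sigma^2$, Theorem 1 of [1] gives the squared norm as
$$F(\sigma^2)=\frac1{m^2}\operatorname{Tr}\big[P^{-1}(mJL_B^{-1}+K)\big],\qquad P=\Big(\frac{2\beta}m-\sigma^2\beta^2\Big)I-\sigma^2mL_B.\tag{5}$$
We read $F$ as $\infty$ unless $P\succ0$. The theorem is stated for $C_\delta=\sigma^2I$. However, its proof [1, eq. (14)] uses a full block of the Gramian in the noise term, where independence retains only the diagonal of that block. The equation solved there is the one for $C_\delta=\sigma^2\mathbf 1\mathbf 1^\top$. Theorem 4 confirms (5) for common noise, and Section IV shows that it fails for independent noise.

To state the main result, write $\lambda_-(\cdot)$ and $\lambda_+(\cdot)$ for the smallest and largest eigenvalue. The grid enters through
$$\gamma_\pm=\lambda_\pm(\Gamma),\qquad G=L+\gamma_-\gamma_+I,\qquad g=\lambda_+(G).$$
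The inertia noise enters through $s_+=\max_iS_{ii}$, $s_-=\min_iS_{ii}$, $s_0=\min_{i,j}S_{ij}$ and
$$s_*=\max\{s_0,\ \chi_Ns_-\},\qquad \chi_N=2^{-\sqrt{\log_2N}}.$$
The input and output enter through
$$c_\pm=\lambda_\pm(U_0)\big[\lambda_\pm(JL_B^{-1})+\lambda_\pm(KM^{-1})\big].$$

**Theorem 1: [$\mathcal H_2$ norm for heterogeneous power grids].** Consider (1) with arbitrary positive inertia and damping, and let
$$P_{\rm up}=2\gamma_-I-s_+G,\qquad P_{\rm lo}=2\gamma_+I-s_*G.$$

(a) Let $S\succeq0$ be arbitrary. If $P_{\rm up}\succ0$, then the system is mean-square stable and
$$\|\Sigma\|_{\mathcal H_2}^2\le c_+\operatorname{Tr}(P_{\rm up}^{-1}).$$

(b) Let $S\succeq0$ have nonnegative entries. If the system is mean-square stable, then $P_{\rm lo}\succ0$ and
$$\|\Sigma\|_{\mathcal H_2}^2\ge c_-\operatorname{Tr}(P_{\rm lo}^{-1}).$$

*Proof.* Given in Appendix C. ∎

**Remark 2: [Bounds for the standard outputs].** In the setting of Remark 1, $P_{\rm up}=P$. For the frequency output, $c_-=c_+=1/m^2$. The constants $c_\pm$ also agree for the other two outputs if all lines have the same conductance-to-susceptance ratio. In these cases, if all correlation coefficients are at least $r\ge0$, Theorem 1 gives
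$$F\big(\max\{r,\chi_N\}\,\sigma^2\big)\ \le\ \|\Sigma\|_{\mathcal H_2}^2\ \le\ F(\sigma^2).\tag{6}$$
The two sides coincide at $r=1$. The upper bound also holds for negative correlations, so for these outputs (5) is the exact worst case over all correlation patterns.

**Corollary 1: [Mean-square stability conditions].** In every grid,
$$\frac{s_*g}{2\gamma_+}\le\rho(S)\le\frac{s_+g}{2\gamma_-},\tag{7}$$
where the left inequality assumes that $S$ has nonnegative entries.

*Proof.* Apply Theorem 1 to $tS$ for all $t>0$. Each of $\rho$, $s_+$ and $s_*$ scales linearly with $t$. ∎

The factor $\chi_N$ decays more slowly than any negative power of $N$. The next theorem shows that this is the correct rate.

**Theorem 2: [Optimality of the size dependence].** For every $N$ there is a homogeneous grid, with $\gamma=\beta/m$, such that for all $s>0$ and $r\in[0,1]$ the covariance $S=s[r\mathbf 1\mathbf 1^\top+(1-r)I]$ satisfies
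$$\rho(S)\le(r+9\chi_N)\frac{sg}{2\gamma}\le10\,\frac{s_*g}{2\gamma}.$$
In particular, Theorem 1(b) becomes false if $s_*$ is multiplied by any constant greater than $10$.

*Proof.* Given in Appendix D. ∎

The *critical variance* is the value of $\sigma^2$ at which $\rho=1$. By (7), in a homogeneous grid the ratio of the critical variances for independent and common noise lies in $[1,2^{\sqrt{\log_2N}}]$. By Theorem 2 with $r=0$, it can be at least $\frac19\,2^{\sqrt{\log_2N}}$.

Both theorems rest on the following result, which allows correlations of either sign.

**Theorem 3: [Dependence on correlation and damping].** In every grid, the operator $\Phi$ is self-adjoint and positive definite. For all $S\succeq0$,
$$\rho(S)=\max_{Y=Y^\top\ne0}\frac{\sum_{i,j}S_{ij}Y_{ij}^2}{\langle Y,\Phi^{-1}Y\rangle}.\tag{8}$$
Moreover:

(a) The function $\rho$ is convex, so the covariances for which (1) is mean-square stable form a convex set.

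(b) If $S,S'\succeq0$ and $S_{ij}\le S'_{ij}$ for all $i,j$, then $\rho(S)\le\rho(S')$. For given variances, $\rho$ is largest under full correlation, $S_{ij}=\sqrt{S_{ii}S_{jj}}$.

(c) Multiplying each $\beta_i$ by its own factor in $[\kappa^{-1},\kappa]$ changes $\rho(S)$ by a factor in $[\kappa^{-1},\kappa]$.

*Proof.* Given in Appendix A. ∎

We finish with exact expressions for $\Gamma=\gamma I$. Put $\psi_{kl}=v_k\circ v_l$ and
$$\pi_{kl}=(\lambda_k-\lambda_l)^2+2\gamma^2(\lambda_k+\lambda_l),\qquad \phi_{kl}=\frac\gamma2+\frac{\gamma(\lambda_k+\lambda_l)^2}{2\pi_{kl}}.\tag{9}$$

**Theorem 4: [Exact norm for common plus independent noise].** Let $\Gamma=\gamma I$, $U_0=\operatorname{diag}(u)$ and $S=s\mathbf 1\mathbf 1^\top+\Delta$, where $s\ge0$ and $\Delta\succeq0$ is diagonal. Put $P_s=2\gamma I-sG$. When $P_s\succ0$, define
$$H=\sum_{k,l}\frac{\phi_{kl}}{1-s\phi_{kl}}\,\psi_{kl}\psi_{kl}^\top,\qquad q=\sum_{k,l}\frac{\gamma\,v_k^\top[2\bar J+(\lambda_k+\lambda_l)\bar K]v_l}{\pi_{kl}(1-s\phi_{kl})}\,\psi_{kl}.$$
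The system is mean-square stable if and only if $P_s\succ0$ and the $N\times N$ matrix $\Delta H$ has spectral radius less than one. In that case
$$\|\Sigma\|_{\mathcal H_2}^2=q^\top(I-\Delta H)^{-1}u,\qquad\text{and}\qquad q^\top\mathbf 1=\operatorname{Tr}\big[P_s^{-1}(\bar JL^{-1}+\bar K)\big].\tag{10}$$

*Proof.* Given in Appendix B. ∎

Formula (5) is the special case $M=mI$, $u=\mathbf 1/m$, $s=m^2\sigma^2$, $\Delta=0$. The independent noise model stated in [1] has $s=0$ and $\Delta=m^2\sigma^2I$ instead.

**Corollary 2: [Independent noise and equal degrees].** Consider a homogeneous grid with $C_\delta=\sigma^2I$ and $C_W=I$, in which every diagonal entry of $L_B$ equals $d$. Let $p=2\beta/m-\sigma^2(\beta^2+md)$. The system is mean-square stable if and only if $p>0$, and then
$$\|\Sigma\|_{\mathcal H_2}^2=\frac{\operatorname{Tr}(mJL_B^{-1}+K)}{m^2p}.$$

*Proof.* For $s=0$, column $j$ of $H$ is the diagonal of $\Phi(e_je_j^\top)\succeq0$ (Appendix B), so $H$ has nonnegative entries. The vector $H\mathbf 1=\sum_k\phi_{kk}\psi_{kk}$ is the diagonal of $G/(2\gamma)$. Hence every row of $\Delta H$ sums to $1-p/(2\gamma)$, and this number is its spectral radius. Now apply (10). ∎

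## IV. Numerical results

Consider a triangle with unit susceptances and one grounded bus. Take $M=D=C_W=I$, the frequency output, and
$$L_B=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad S=s\begin{bmatrix}1&r\\r&1\end{bmatrix}.$$
Here $\phi_{11}=1$ and $\phi_{22}=2$. The span of $v_1v_1^\top$ and $v_2v_2^\top$ is invariant under $\mathcal S\Phi$, which acts on it by
$$\frac s2\begin{bmatrix}(1+r)\phi_{11}&(1-r)\phi_{22}\\(1-r)\phi_{11}&(1+r)\phi_{22}\end{bmatrix}.\tag{11}$$
This span contains $I$, so (11) has spectral radius $\rho(S)$. In the stable range, (4) gives
$$\|\Sigma\|_{\mathcal H_2}^2=\frac{2-3rs}{2-3(1+r)s+4rs^2}.$$

**Table I.** Critical variance, and squared norm at $s=0.4$ with the bounds of Theorem 1.

| $r$ | critical $s$ | lower bound | exact | upper bound |
|---|---|---|---|---|
| $1$ | 0.500 | 3.333 | 3.333 | 3.333 |
| $0.9$ | 0.525 | 2.567 | 3.108 | 3.333 |
| $0$ | 0.667 | 1.458 | 2.500 | 3.333 |
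| $-1$ | 0.707 | not applicable | 2.353 | 3.333 |

For independent noise with $s=1/2$, the squared norm is $4$, whereas (5) is infinite. Thus (5) and the associated necessary condition for stability do not hold for independent noise.

The same network shows why Theorem 1(b) needs a sign assumption. Give both lines to the grounded bus susceptance $\varepsilon$, and take $D=\gamma I$ and $r=-1$. By (11),
$$\rho(S)=\frac{sg}{2\gamma}\sqrt{\frac{\varepsilon+\gamma^2}{2+\varepsilon+\gamma^2}}.$$
The square root tends to zero as $\varepsilon,\gamma\to0$. Negative correlation can therefore raise the critical variance by an unbounded factor even for $N=2$. With nonnegative correlations in a homogeneous grid, the gain over common noise is at most $4$ for $N\le16$, and at most $8$ for $N\le512$.

## V. Conclusion and outlook

The trace formula of [1] is exact for homogeneous grids with common inertia noise. For heterogeneous grids it extends to an upper bound under arbitrary correlation, and to a lower bound under nonnegative correlation. The dependence of the lower bound on network size is optimal up to a constant factor in the variance.

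The gap between the bounds widens with the spread of the bus parameters, and we have not shown that this dependence is optimal. The grids in Theorem 2 are lightly damped and specially tuned, so better constants may hold for particular network classes. Inertia noise that is correlated in time also remains to be treated.

## Appendix

### A. The operator $\Phi$ and the proof of Theorem 3

Put $R=LX_0+\Gamma X_2$. The blocks of (3) are
$$X_0^\top=-X_0,\qquad X_2=LX_1+\Gamma X_0^\top,\qquad U=R+R^\top.\tag{12}$$
Consequently,
$$\Phi(U)=(LX_1+\Gamma X_0^\top)L+(LX_0+\Gamma X_2)\Gamma=X_2L+R\Gamma.\tag{13}$$
The product of a symmetric and a skew-symmetric matrix has trace zero, so (12) also gives
$$\operatorname{Tr}(LX_1)=\operatorname{Tr}X_2,\qquad \operatorname{Tr}U=2\operatorname{Tr}(\Gamma X_2).\tag{14}$$
These are the familiar virial and energy balance identities. Trace identities of this kind underlie the additive-noise bounds in [6].

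The self-adjointness in the next lemma is a form of the classical reciprocity of passive networks. What we need beyond it is positivity and the comparison between damping matrices.

**Lemma 1.** The operator $\Phi$ is self-adjoint and positive definite. Let $\Phi'$ be the operator for the same $L$ and another damping matrix $\Gamma'$. If $\kappa^{-1}\Gamma'\preceq\Gamma\preceq\kappa\Gamma'$, then $\kappa^{-1}\Phi'\le\Phi\le\kappa\Phi'$.

*Proof.* Let primed matrices satisfy (12) for the data $(\Gamma',U')$. Since $\Phi(U)$ is symmetric, (13) gives
$$\langle U',\Phi U\rangle=2\operatorname{Tr}\big[R'^\top(X_2L+R\Gamma)\big].$$
We have $R'^\top=X_0'^\top L+X_2'\Gamma'$. The trace of $X_0'^\top LX_2L$ vanishes, because $X_0'$ is skew-symmetric and $LX_2L$ is symmetric. Therefore
$$\langle U',\Phi U\rangle=2\operatorname{Tr}(X_2'\Gamma'X_2L)+2\operatorname{Tr}(R'^\top R\Gamma).\tag{15}$$

First take $\Gamma'=\Gamma$. The right side of (15) is then symmetric in the primed and unprimed matrices, so $\Phi$ is self-adjoint. Taking also $U'=U$ gives
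$$e:=\langle U,\Phi U\rangle=2(a^2+b^2),\qquad a=\|\Gamma^{1/2}X_2L^{1/2}\|_F,\quad b=\|R\Gamma^{1/2}\|_F.$$
If $e=0$, then $R=0$ and hence $U=0$. Thus $\Phi$ is positive definite.

Now take $U'=U$ with general $\Gamma'$, and define $e',a',b'$ from the primed matrices. By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\operatorname{Tr}(X_2'\Gamma'X_2L)&\le a'\,\|\Gamma'^{1/2}X_2L^{1/2}\|_F\le\sqrt\kappa\,a'a,\\
\operatorname{Tr}(R'^\top R\Gamma)&\le\|R'\Gamma^{1/2}\|_F\,b\le\sqrt\kappa\,b'b.
\end{aligned}
$$
So (15) yields $e\le2\sqrt\kappa\,(aa'+bb')\le\sqrt{\kappa ee'}$, that is, $e\le\kappa e'$. Exchanging $\Gamma$ and $\Gamma'$ gives the other inequality. ∎

*Proof of Theorem 3.* The operator $\mathcal S$ is self-adjoint, with $\langle Y,\mathcal SY\rangle=\sum_{i,j}S_{ij}Y_{ij}^2$. By Lemma 1, $\mathcal S\Phi$ is similar to the self-adjoint operator $\Phi^{1/2}\mathcal S\Phi^{1/2}$.

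Since $\mathcal S\Phi$ preserves the positive semidefinite cone, its spectral radius is one of its eigenvalues, by the Perron–Frobenius theorem for cones [13, Ch. 1]. Hence $\rho(S)$ is the largest eigenvalue of $\Phi^{1/2}\mathcal S\Phi^{1/2}$, which is (8).

Formula (8) is a maximum of linear functions of $S$ with nonnegative coefficients. Together with $S_{ij}\le\sqrt{S_{ii}S_{jj}}$, this proves (a) and (b). The maximum may be restricted to those $Y$ with a nonnegative numerator, so (c) follows from Lemma 1. ∎

By (8) and (4),
$$\text{(1) is mean-square stable}\iff\Phi^{-1}-\mathcal S>0,\qquad\text{and then}\quad\Phi(U)=(\Phi^{-1}-\mathcal S)^{-1}U_0.\tag{16}$$

### B. Uniform damping ratio and the proof of Theorem 4

Let $\Gamma=\gamma I$, denote the corresponding operator by $\Phi_\gamma$, and write $[Z]_{kl}=v_k^\top Zv_l$. The solution of (12) is
$$[X_1]_{kl}=\frac{2\gamma[U]_{kl}}{\pi_{kl}},\quad [X_0]_{kl}=\frac{(\lambda_k-\lambda_l)[U]_{kl}}{\pi_{kl}},\quad [X_2]_{kl}=\frac{\gamma(\lambda_k+\lambda_l)[U]_{kl}}{\pi_{kl}}.\tag{17}$$
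These formulas are known [5, Theorem 4.2] and can be checked by substitution. With (13) they give $[\Phi_\gamma U]_{kl}=\phi_{kl}[U]_{kl}$. Since $\pi_{kl}\ge2\gamma^2(\lambda_k+\lambda_l)$,
$$\phi_{kk}=\frac{\lambda_k+\gamma^2}{2\gamma},\qquad 0<\phi_{kl}\le\frac{\phi_{kk}+\phi_{ll}}2.\tag{18}$$
Thus $v_kv_k^\top$ is an eigenvector of $\Phi_\gamma$ with eigenvalue $\phi_{kk}$, and the largest eigenvalue of $\Phi_\gamma$ is $\max_k\phi_{kk}$.

*Proof of Theorem 4.* Let $\mathcal Ez=\operatorname{diag}(z)$, so that $[\mathcal Ez]_{kl}=\psi_{kl}^\top z$. Then $\mathcal S=s+\mathcal E\Delta\mathcal E^*$ with $\mathcal E\Delta\mathcal E^*\ge0$. By (16), stability requires $\Phi^{-1}-s>0$, which by (18) is equivalent to $P_s\succ0$.

Assume this, and let $\Psi=(\Phi^{-1}-s)^{-1}$. The operator $\Psi$ multiplies $[U]_{kl}$ by $\phi_{kl}/(1-s\phi_{kl})$, so $H=\mathcal E^*\Psi\mathcal E$. Now $\Psi^{-1}-\mathcal E\Delta\mathcal E^*>0$ holds exactly when $\mathcal E\Delta\mathcal E^*\Psi$ has spectral radius less than one. That operator has the same nonzero eigenvalues as $\Delta H$. This proves the stability criterion.

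In the steady state, let $Y=\Phi(U)$ and $z=u+\Delta\mathcal E^*Y$. By (16), $Y=\Psi\mathcal Ez$. Hence $z=u+\Delta Hz$ and
$$[U]_{kl}=\frac{\psi_{kl}^\top z}{1-s\phi_{kl}}.$$
Substituting into (17) gives $\operatorname{Tr}(\bar JX_1)+\operatorname{Tr}(\bar KX_2)=q^\top z$, which is the first formula in (10). The second follows because $\psi_{kl}^\top\mathbf 1=v_k^\top v_l$ and $\pi_{kk}(1-s\phi_{kk})=2\gamma\lambda_k[P_s]_{kk}$. ∎

### C. Proof of Theorem 1

The factor $\chi_N$ comes from the following lemma. Powers of vectors and inequalities between vectors are entrywise.

**Lemma 2.** Let $T\succeq0$ be a symmetric $N\times N$ matrix with nonnegative entries and $T\mathbf 1=\mathbf 1$. Let $w>0$ satisfy $Tw\ge w/2$, and put $\Omega=\operatorname{diag}(w)$. Then for every integer $n\ge0$,
$$\mathbf 1^\top(T\Omega)^n\mathbf 1\ge\chi_N^n\sum_kw_k^n.$$

*Proof.* Write $a_n=\mathbf 1^\top(T\Omega)^n\mathbf 1$, $t_n=\sum_kw_k^n$ and $\ell=\sqrt{\log_2N}$. The case $n=0$ is an equality.

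Jensen's inequality gives $Tw^j\ge(Tw)^j\ge2^{-j}w^j$ for integers $j\ge1$. By induction,
$$z_j:=(T\Omega)^j\mathbf 1\ge2^{-j(j+1)/2}w^j.$$
Since $\mathbf 1^\top T=\mathbf 1^\top$, we have $a_{2j+1}=z_j^\top\Omega z_j$ and $a_{2j}=z_j^\top\Omega z_{j-1}$. Therefore
$$a_n\ge2^{-\lfloor n^2/4\rfloor}t_n.\tag{19}$$

Choose a positive odd integer $n_0$ with $|n_0-2\ell|\le1$. If $n<n_0$, then $n\le2\ell$, and (19) proves the claim.

For $n\ge n_0$, note that $(n_0-2\ell)^2\le1$ is equivalent to $(n_0^2-1)/4+\ell^2\le n_0\ell$. As $N=2^{\ell^2}$, (19) gives
$$a_{n_0}/N\ge2^{-n_0\ell}t_{n_0}.$$
Because $T^{1/2}\mathbf 1=\mathbf 1$, we can write $a_n=\mathbf 1^\top(T^{1/2}\Omega T^{1/2})^n\mathbf 1$. By the spectral theorem, $a_n/N$ is the $n$th moment of a probability measure on $[0,\infty)$. Hence $(a_n/N)^{1/n}$ is nondecreasing in $n$, whereas $t_n^{1/n}$ is nonincreasing. It follows that
$$a_n^{1/n}\ge(a_n/N)^{1/n}\ge(a_{n_0}/N)^{1/n_0}\ge2^{-\ell}t_{n_0}^{1/n_0}\ge2^{-\ell}t_n^{1/n}.\qquad∎$$

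*Proof of Theorem 1.* We first reduce the norm to a single quadratic form. Suppose the system is stable. Let $X$, $U$ and $Y=\Phi(U)\succeq0$ be the steady-state matrices obtained when $U_0$ is replaced by $I$.

By (4), the steady state is linear and order preserving in $U_0$. The actual steady state therefore lies between $\lambda_-(U_0)X$ and $\lambda_+(U_0)X$. Also, $\bar J$ lies between the matrices $\lambda_\pm(JL_B^{-1})L$, and $\bar K$ lies between the matrices $\lambda_\pm(KM^{-1})I$. The first identity in (14) then gives
$$c_-\operatorname{Tr}X_2\le\|\Sigma\|_{\mathcal H_2}^2\le c_+\operatorname{Tr}X_2.$$
The second identity and (4) give $2\operatorname{Tr}(\Gamma X_2)=N+\sum_iS_{ii}Y_{ii}$. With
$$h=\operatorname{Tr}Y=\langle I,(\Phi^{-1}-\mathcal S)^{-1}I\rangle,$$
we obtain
$$c_-\frac{N+s_-h}{2\gamma_+}\le\|\Sigma\|_{\mathcal H_2}^2\le c_+\frac{N+s_+h}{2\gamma_-}.\tag{20}$$

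Next put $\gamma=\sqrt{\gamma_-\gamma_+}$ and $\kappa=\sqrt{\gamma_+/\gamma_-}$, so that $\gamma_\pm=\kappa^{\pm1}\gamma$. Lemma 1 gives
$$\kappa^{-1}\Phi_\gamma^{-1}\le\Phi^{-1}\le\kappa\Phi_\gamma^{-1}.\tag{21}$$
The eigenvalues of $G$ are $g_k=\lambda_k+\gamma^2$.

*(a)* Every entry of $S$ is at most $s_+$, so $\mathcal S\le s_+$. If $P_{\rm up}\succ0$, then (18) and (21) give
$$\Phi^{-1}-\mathcal S\ \ge\ \kappa^{-1}\Phi_\gamma^{-1}-s_+\ \ge\ \frac{2\gamma_-}g-s_+>0.$$
The system is stable by (16). Invert the first inequality and use $I=\sum_kv_kv_k^\top$ to get $h\le\sum_k(2\gamma_-/g_k-s_+)^{-1}$. Thus
$$N+s_+h\le\sum_k\frac{2\gamma_-}{2\gamma_--s_+g_k}=2\gamma_-\operatorname{Tr}(P_{\rm up}^{-1}),$$
and (20) proves (a).

*(b)* Put $w_k=g_k/(2\gamma_+)$ and $\Omega=\operatorname{diag}(w)$. Let $\Pi$ be the doubly stochastic matrix with entries $\Pi_{ik}=v_k(i)^2$. For $y\in\mathbb R^N$, let $Z=\sum_ky_kv_kv_k^\top$, whose diagonal is $\Pi y$. By (21), and because $S$ has nonnegative entries,
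$$\langle Z,\Phi^{-1}Z\rangle\le y^\top\Omega^{-1}y,\qquad\langle Z,\mathcal SZ\rangle\ge\max\{s_0|y|^2,\ s_-|\Pi y|^2\}.$$
Let $(\tau,T)$ be either $(s_0,I)$ or $(s_-,\Pi^\top\Pi)$. In both cases
$$\langle Z,(\Phi^{-1}-\mathcal S)Z\rangle\le y^\top(\Omega^{-1}-\tau T)y.$$
Stability therefore implies $\Omega^{-1}-\tau T\succ0$.

The number $h$ is the maximum of $2\operatorname{Tr}Z-\langle Z,(\Phi^{-1}-\mathcal S)Z\rangle$ over all symmetric $Z$. Restricting to the matrices above yields
$$h\ge\mathbf 1^\top(\Omega^{-1}-\tau T)^{-1}\mathbf 1=\sum_{n\ge1}\tau^{n-1}\,\mathbf 1^\top(T\Omega)^n\mathbf 1.$$
Here we used $\mathbf 1^\top T=\mathbf 1^\top$, and the series converges because $0\preceq\tau\Omega^{1/2}T\Omega^{1/2}\prec I$. Since $\tau\le s_-$,
$$N+s_-h\ge\sum_{n\ge0}\tau^n\,\mathbf 1^\top(T\Omega)^n\mathbf 1.\tag{22}$$

We now check that Lemma 2 applies to $T=\Pi^\top\Pi$. The matrix $2(I\circ L_B)-L_B$ is symmetric and diagonally dominant with positive diagonal, so it is positive semidefinite. Scaling by $M^{-1/2}$ and adding $\gamma^2I$ shows that $G\preceq2(I\circ G)$. The vector $\Pi w$ is the diagonal of $G/(2\gamma_+)$. Hence
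$$(\Pi^\top\Pi w)_k=\frac{v_k^\top(I\circ G)v_k}{2\gamma_+}\ge\frac{w_k}2,$$
as required.

Use the first pair $(\tau,T)$ if $s_*=s_0$. Otherwise use the second pair together with Lemma 2. In either case (22) gives
$$N+s_-h\ge\sum_k\sum_{n\ge0}(s_*w_k)^n.$$
The left side is finite, so $s_*w_k<1$ for all $k$. This means $P_{\rm lo}\succ0$. The right side then equals $2\gamma_+\operatorname{Tr}(P_{\rm lo}^{-1})$, and (20) proves (b). ∎

### D. Proof of Theorem 2

Take $M=I$ and $D=\gamma I$. It suffices to find a grid with
$$\rho(I)\le9\chi_N\frac g{2\gamma}.\tag{23}$$
Indeed, $\rho(\mathbf 1\mathbf 1^\top)\le g/(2\gamma)$ by (7), so convexity gives the first inequality of the theorem. The second follows from $s_*\ge s\max\{r,\chi_N\}$.

If $9\chi_N\ge1$, every homogeneous grid satisfies (23) by (7). Otherwise $\ell=\sqrt{\log_2N}>3$. Set $n=\lfloor\sqrt{\ell^2-1/2}\rfloor$. Then
$$\tfrac43\,2^{n^2}\le N,\qquad n>\ell-1.1,\qquad 4\cdot2^{-n}<9\chi_N.\tag{24}$$

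We build a hierarchy in which most modes of each level resonate with the highest modes of a much larger level of half the degree. Independent noise then spreads its energy to less strongly connected buses.

*Step 1: the levels.* For $j=1,\dots,n$, level $j$ consists of $\nu_j$ disjoint copies of the complete bipartite graph $K_{2^{j-1},2^{j-1}}$ with unit susceptances. It has $N_j=2^j\nu_j$ buses. Choose
$$\nu_n=1,\qquad \nu_j=2^jN_{j+1}\quad(j<n).$$
Then $N_j=4^jN_{j+1}$, so $N_1=2^{n^2}$ and $\sum_jN_j\le\frac43\,2^{n^2}\le N$. Add isolated buses until there are $N$ in total, and let $L_0$ be the Laplacian of this graph.

One copy at level $j$ has the eigenvalue $0$ once, the eigenvalue $2^{j-1}$ with multiplicity $2^j-2$, and the eigenvalue $2^j$ once. The last eigenvector has entries $\pm2^{-j/2}$. Thus the nonzero eigenvalues of $L_0$ are $2,4,\dots,2^n$.

The eigenspace for $2^j$ is an orthogonal sum $\mathcal V_j=\mathcal V_j'\oplus\mathcal V_j''$. The space $\mathcal V_j'$ is spanned by the $\nu_j$ top eigenvectors of level $j$. The space $\mathcal V_j''$ is supported on level $j+1$, and $\mathcal V_n''=\{0\}$.

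*Step 2: the eigenbasis.* Every real symmetric matrix is orthogonally similar to one with constant diagonal, a special case of the Schur–Horn theorem [14]. Apply this to the orthogonal projector of $\mathcal V_j$ onto $\mathcal V_j''$. For $j<n$ we obtain an orthonormal basis $\mathcal B_j$ of $\mathcal V_j$ in which each vector has squared norm
$$\frac{\dim\mathcal V_j''}{\dim\mathcal V_j}\le\frac{N_{j+1}}{\nu_j}=2^{-j}$$
on level $j+1$. Let $\mathcal B_n$ consist of the top eigenvector of level $n$, and regard level $n+1$ as empty. The sum $\sum_{v\in\mathcal B_j}v(i)^2$ equals $2^{-j}$ for $i$ in level $j$, and is at most $1$ for $i$ in level $j+1$.

For $z\in\mathbb R^N$, let $z^{(j)}$ be its restriction to level $j$. For $v\in\mathcal B_j$, the Cauchy–Schwarz inequality on each of the two levels gives
$$\Big(\sum_iv(i)^2z_i\Big)^2\le2\sum_{i\in\text{level }j}v(i)^2z_i^2+2\cdot2^{-j}\sum_{i\in\text{level }j+1}v(i)^2z_i^2.$$
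The sum of the right side over $\mathcal B_j$ is at most $2^{1-j}(|z^{(j)}|^2+|z^{(j+1)}|^2)$.

Complete the $\mathcal B_j$ with an orthonormal basis of $\ker L_0$ containing $v_1=\mathbf 1/\sqrt N$. Call the full eigenbasis $v_1,\dots,v_N$, with eigenvalues $\lambda_k^0$. Multiplying the last bound by $2^j$ and summing over $j$ gives
$$\sum_k\lambda_k^0\,\psi_{kk}\psi_{kk}^\top\preceq4I.\tag{25}$$

*Step 3: a connected grid with this eigenbasis.* Put $\eta_1=1$, and choose distinct $\eta_2,\dots,\eta_N$ in $(2,2+1/N)$. For $\varepsilon>0$ define
$$L_B=L_0+\varepsilon\sum_k\eta_kv_kv_k^\top.$$
The sum differs from $2I-\mathbf 1\mathbf 1^\top/N$ by a matrix of operator norm less than $1/N$. Hence all off-diagonal entries of $L_B$ are negative. Also $L_B\mathbf 1=\varepsilon\mathbf 1$. So $L_B$ is the grounded Laplacian of a connected network in which every bus is tied to bus $0$ with susceptance $\varepsilon$. Its eigenvalues $\lambda_k=\lambda_k^0+\varepsilon\eta_k$ are distinct for small $\varepsilon$, and $g\ge2^n$.

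*Step 4: light damping.* For $S=I$ we have $\mathcal S=\mathcal E\mathcal E^*$. Thus $\rho(I)$ is the largest eigenvalue of
$$\mathcal E^*\Phi_\gamma\mathcal E=\sum_{k,l}\phi_{kl}\psi_{kl}\psi_{kl}^\top.$$
Fix a small $\varepsilon$ and let $\gamma\to0$. Since the spectrum is simple, (9) shows that $2\gamma\phi_{kk}\to\lambda_k$ and that $2\gamma\phi_{kl}\to0$ for $k\ne l$. By (25),
$$\lim_{\varepsilon\to0}\ \lim_{\gamma\to0}\ \frac{2\gamma\,\rho(I)}g\le4\cdot2^{-n}.$$
The last inequality in (24) is strict, so (23) holds for suitable positive $\varepsilon$ and $\gamma$. ∎

## References

[1] Y. Guo and T. H. Summers, "A performance and stability analysis of low-inertia power grids with stochastic system inertia," in *American Control Conference*, 2019. Extended version: arXiv:1903.00635.

[2] E. Tegling, B. Bamieh, and D. F. Gayme, "The price of synchrony: Evaluating the resistive losses in synchronizing power networks," *IEEE Trans. Control of Network Systems*, vol. 2, no. 3, pp. 254–266, 2015.

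[3] M. Pirani, J. W. Simpson-Porco, and B. Fidan, "System-theoretic performance metrics for low-inertia stability of power networks," in *IEEE Conference on Decision and Control*, pp. 5106–5111, 2017.

[4] Z. Wang *et al.*, "Synchronization of power systems under stochastic disturbances," arXiv:2108.04667, 2021.

[5] X. Wu, K. Xi, A. Cheng, H. X. Lin, J. H. van Schuppen, and C. Zhang, "Explicit formulas for the variance of the state of a linearized power system driven by Gaussian stochastic disturbances," arXiv:2302.06326, 2023.

[6] B. K. Poolla, S. Bolognani, and F. Dörfler, "Optimal placement of virtual inertia in power grids," *IEEE Trans. Automatic Control*, vol. 62, no. 12, pp. 6209–6220, 2017.

[7] T. Jouini and Z. Sun, "Performance analysis and optimization of power systems with spatially correlated noise," arXiv:2005.13680, 2020.

[8] T. Damm, *Rational Matrix Equations in Stochastic Control*. Springer, 2004.

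[9] B. Bamieh and M. Filo, "An input-output approach to structured stochastic uncertainty," arXiv:1806.07473, 2018.

[10] M. Filo and B. Bamieh, "An input-output approach to structured stochastic uncertainty in continuous time," arXiv:1806.09091, 2018.

[11] J. Chen, Y. Ding, H. Peng, T. Qi, and J. Chen, "Mean-square stability and stabilizability analyses of LTI systems under spatially correlated multiplicative perturbations," arXiv:2112.05363, 2021.

[12] D. M. Wilkinson, "Moment instabilities in multidimensional systems with noise," arXiv:math-ph/0404035, 2004.

[13] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[14] A. Horn, "Doubly stochastic matrices and the diagonal of a rotation matrix," *American Journal of Mathematics*, vol. 76, pp. 620–630, 1954.
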